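# A midpoint proof of the unique symmetric equilibrium in multi-agent congestion control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the game in which senders share a network link and trade bandwidth against delay and loss. Thaker, Zaharia and Hashimoto showed that realistic delay penalties are incompatible with social concavity, and that identical senders nevertheless have a unique symmetric Nash equilibrium. We give a short proof of the equilibrium theorem, under weaker hypotheses, that uses no first-order conditions and no result from game theory. Existence follows from the AM–GM inequality. Uniqueness follows by letting each sender move the total load to the midpoint of two supposed equilibrium loads. We also shorten the proof of the social concavity bounds, and correct the accompanying claim that asymmetric equilibria cannot occur.

## 1 Introduction

Senders on a shared link choose their rates independently, and all of them suffer delay and loss when the total exceeds capacity. A basic question is whether their incentives single out one operating point.

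One route to an answer is *social concavity*, introduced by Even-Dar, Mansour and Nadav [2] and applied to congestion control in [1]. Thaker, Zaharia and Hashimoto [9] showed that this condition forces the delay penalty to be nearly linear. They then treated increasing, sufficiently convex penalties and obtained a unique symmetric equilibrium. Their proof verifies differential inequalities and appeals to Hefti's general theory of symmetric games [3].

We take this last result, Proposition 3 of [9], as the main theorem and prove it directly from the definition of equilibrium. The simplest earlier argument we know for games of this kind is that of Johnson et al. [4]. It proves that payoffs are concave in a player's own action and then compares first-order conditions. Our proof needs neither step. It therefore also needs no separate case for the corner that the utility has at full capacity, where the equilibrium can lie.

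We treat the other results of [9] too, keeping their numbering. Proposition 1 gets a shorter proof. Proposition 2 is false as stated in [9], because of the corner, so we give a counterexample and a corrected version.

Section 2 sets up the game and Section 3 rewrites its utilities. Section 4 states the results, Section 5 applies them to concrete penalties, and Section 6 discusses earlier work. The propositions are proved in the appendices.

**Societal impact and ethics.** Equilibrium results are used to argue that protocols are fair. Our correction shows that identical preferences alone do not guarantee equal shares.

## 2 Model and Definitions

We use the model of [9].

**Network model.** There are $n\ge2$ agents and a link of capacity $C>0$. Agent $i$ picks a rate $x_i\ge0$. The *load* is $S=\sum_jx_j$, and for $S\ge C$ the queueing delay is $z=(S-C)/C$.

**Utility model.** Given weights $\alpha_i>0$ and $\beta_i\ge0$, agent $i$ receives

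$$u_i(x)=\min(C,S)\frac{x_i}{S}-\alpha_ix_i\,g\!\left(\left[\frac{S-C}{C}\right]_+\right)-\beta_ix_i\left[1-\frac CS\right]_+, \tag{1}$$

with $u_i(0)=0$. The delay penalty $g$ is continuous on $[0,\infty)$. As in [9, Appendix A], zero delay costs nothing: $g(0)=0$.

An *equilibrium* is a vector of rates at which no agent gains by changing only its own rate. It is *symmetric* if all rates are equal. The agents are *identical* if $\alpha_i=\alpha$ and $\beta_i=\beta$ for all $i$.

**Social concavity.** The game is socially concave on a convex set of rate vectors if, on that set:

1. $\sum_i\lambda_iu_i$ is concave for some positive weights $\lambda_i$, and
2. each $u_i$ is convex in the other agents' rates.

We will use condition 1 only one coordinate at a time.

## 3 Utility as a function of load

Equation 1 factors as $u_i(x)=x_i\,p_i(S)$, where the utility per packet is

$$p_i(S)=\begin{cases}1,&0\le S\le C,\\[2pt] (1+\beta_i)\dfrac CS-\beta_i-\alpha_ig(z),&S\ge C.\end{cases} \tag{2}$$

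Put $R_i(S)=S\,p_i(S)$. For $S\ge C$,

$$R_i(S)=C\bigl(1-\beta_iz-\alpha_i(1+z)g(z)\bigr). \tag{3}$$

For identical agents we drop the subscripts. Then $R(S)=\sum_iu_i(x)$ is the total utility, and the game is a Cournot oligopoly with net price $p$.

## 4 Consequences of social concavity

If $g\ge0$, the game is never socially concave on all of $\mathbb R_+^n$. To see this, let agent $i$ send $C/2$ while one other agent sends $0$, $C/2$ or $C$ and the rest send nothing. Agent $i$ receives $C/2$, $C/2$ and less than $C/2$, which violates convexity. We therefore prove the bounds of [9] from the weaker assumption of social concavity on the congested region.

**Proposition 1.** *Let $g$ be twice continuously differentiable, and let the game be socially concave on $\{x\ge0:S>C\}$. Then, whenever $S\ge C$ and $x_i>0$,*

$$-\frac{2C}{x_i}g'(z)+K_i\,\frac{x_i-S}{x_i}\;\le\;g''(z)\;\le\;K_i,\qquad\text{where } K_i=\frac{2C^3(1+\beta_i)}{\alpha_iS^3}.$$

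These are all the rate vectors at which the bounds are defined.

**Corollary 1.** *Under the same hypotheses, $g$ is asymptotically linear in the sense of [9]: $g''(z)\to0$ as $z\to\infty$.*

Indeed, $K_i=k/(1+z)^3$ for a constant $k$. This is integrable, so $g'\le L$ for some constant $L$. Taking $x_i=S$ gives $-2L/(1+z)\le g''(z)\le k/(1+z)^3$.

### 4.1 Equilibria without social concavity

From here on the agents are identical. The only curvature condition we need is

$$g\text{ is strictly increasing and }(1+z)g(z)\text{ is strictly convex on }[0,\infty). \tag{H}$$

Proposition 2 of [9] asserts that $\alpha g'>0$ rules out asymmetric equilibria. The correct statement depends on the size of the corner at $S=C$.

**Proposition 2.** *Let $g$ be differentiable with $g'\ge0$, and put $\kappa=1+\beta+\alpha g'(0)$.*

*(a) Every equilibrium with $S\ne C$ is symmetric. If $\kappa\le n$, every equilibrium is symmetric.*

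*(b) If $\kappa>n$ and (H) holds, every $x$ with $S=C$ and $\min_ix_i\ge C/\kappa$ is an equilibrium. In particular, asymmetric equilibria exist.*

The main theorem holds whatever the size of the corner, and its proof does not use Proposition 2.

**Proposition 3 (main theorem).** *Under (H), the game has exactly one symmetric equilibrium, and all equilibria have the same load. In particular, this holds under the hypotheses of [9],*

$$\alpha g'>0\quad\text{and}\quad\alpha g''>\frac{2+2\beta C}{C}. \tag{4}$$

Condition (4) implies (H) because $\bigl((1+z)g\bigr)''=2g'+(1+z)g''>0$.

### 4.2 Implications

For differentiable $g$ satisfying (H), the symmetric equilibrium is the only equilibrium exactly when $\kappa\le n$.

Condition (4) does not ensure this. Take $n=2$, $C=10$, $\alpha=1/2$, $\beta=0$ and $g(z)=3z+z^2$. Then $\alpha g'=3/2+z>0$ and $\alpha g''=1>1/5$, so (4) holds. But $\kappa=5/2$, and both $(5,5)$ and $(4,6)$ are equilibria. This refutes Proposition 2 of [9]. It also shows that uniqueness in the main theorem can only mean uniqueness among symmetric equilibria.

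## 5 Concrete delay penalties

The simulations in [9] use $g(z)=z^2$, $z^4$ and $\log(1+z)$. The last two violate the second inequality in (4). All three satisfy (H), as does $g(z)=z$, so Proposition 3 covers each of them.

Take $n=2$, $C=100$, $\alpha=1$ and $\beta=0.1$. For $z^2$ and $z^4$ we have $\kappa=1.1$, so the symmetric equilibrium is the only one. For $\log(1+z)$ we have $\kappa=2.1$, and every division of the capacity that gives each agent at least $100/2.1\approx47.6$ is an equilibrium.

## 6 Related Work

**Congestion control games.** The model, the bounds of Proposition 1, its corollary, and the uniqueness of the symmetric equilibrium under (4) are due to [9], which builds on [1, 2]. Our proof of Proposition 1 is a second-derivative test, like theirs. The saving is that it runs along just two rays. The equilibrium proofs in [9] apply the differential criteria of [3] without treating $S=C$, where the utility is not differentiable.

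**Cournot and pro-rata games.** Concavity of total revenue is a classical hypothesis for uniqueness of Cournot equilibrium. See Murphy, Sherali and Soyster [6] and the simplified proof of von Mouche and Quartieri [10]. These papers argue through marginal profits, and they allow firms to have different convex costs, which we do not.

The closest work is that of Johnson et al. [4], who study payoffs $(x_i/S)R(S)$ with $R$ concave and identify the equilibrium load as the maximizer of $S^{n-1}R(S)$. They establish concavity in a player's own action through the perspective transform, and then match the first-order conditions of two optimization problems. They write out the differentiable case and leave the rest to subgradient calculus. Their standing assumption, $R(\theta S)>\theta R(S)$ for $0<\theta<1$, fails here below capacity.

**Origins of the arguments.** Our existence proof uses the maximizer from [4]. It amounts to combining AM–GM with the ordinal potential $x_1\cdots x_n\,p(S)$ of Monderer and Shapley [5]. Summing the players' deviation inequalities is a standard device going back to Nikaidô and Isoda [7]. Our contribution is to choose deviations that all lead to the midpoint load, so that the sum contradicts strict concavity at once. We have not seen this choice elsewhere. The first-order argument in Proposition 2(a) is standard and appears in [4]. That a corner can hold an optimum in place is familiar from kinked demand curves [8].

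## 7 Conclusion

The congestion-control game has a symmetric equilibrium by the AM–GM inequality, and only one because total utility is strictly concave above capacity. The argument needs no smoothness and covers every penalty simulated in [9]. Under the same hypothesis the equilibrium load is unique, although its division among the senders need not be.

## A Social concavity along two rays

*Proof of Proposition 1.* By continuity we may assume $S>C$.

If agent $i$ sends $C$, one other agent sends $S-C$, and the rest send nothing, then $u_i=Cp_i(S)$. So $p_i$ is convex on $(C,\infty)$, which by (2) says $g''(z)\le K_i$.

If agent $i$ sends $S$ and the rest send nothing, then $\sum_j\lambda_ju_j=\lambda_iR_i(S)$. So $R_i$ is concave on $(C,\infty)$, which by (3) says $Sg''(z)\ge-2Cg'(z)$.

For $0<x_i\le S$ these two inequalities give

$$x_ig''(z)=Sg''(z)-(S-x_i)g''(z)\ge-2Cg'(z)-(S-x_i)K_i .$$

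Divide by $x_i$. □

## B Equilibria without social concavity

No equilibrium has $S<C$, since there $u_i=x_i$ and any agent gains by sending slightly more. Both proofs below use this fact.

*Proof of Proposition 2.* (a) Let $x$ be an equilibrium, and write $p'$ for the right derivative of $p$. By (2), $p'(S)<0$. No agent gains by raising its rate, so

$$p(S)+x_ip'(S)\le0\quad\text{for all }i. \tag{5}$$

Suppose $S>C$ and $x_j>x_i$. Agent $j$ is then at an interior maximum where its utility is differentiable. Hence $0=p(S)+x_jp'(S)<p(S)+x_ip'(S)$, contradicting (5).

If $S=C$, then (5) reads $x_i\ge C/\kappa$. When $\kappa\le n$, this forces every $x_i$ to equal $C/n$.

(b) At $x$, agent $i$ receives $x_i$, and it receives less if it lowers its rate. By (3) and (H), $R$ is concave on $[C,\infty)$ with right derivative $1-\kappa$ at $C$. So $R(C+d)\le C+d-\kappa d$ for $d>0$. Raising the rate by $d$ therefore yields

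$$\frac{x_i+d}{C+d}\,R(C+d)\le x_i+d-\kappa d\,\frac{x_i+d}{C+d}\le x_i,$$

because $(x_i+d)/(C+d)\ge x_i/C\ge1/\kappa$. □

*Proof of Proposition 3.* By (3) and (H), $R$ is strictly concave on $[C,\infty)$ and tends to $-\infty$.

**Existence.** The continuous function $t^np(t)$ on $[0,\infty)$ is positive at $C$ and negative for large $t$. It therefore has a maximizer $S>0$, with $p(S)>0$. Let every agent send $S/n$, and suppose one switches to a rate $y\ge0$, making the load $T$. If $p(T)\le0$, it does not gain. Otherwise, AM–GM and the choice of $S$ give

$$y\,(S/n)^{n-1}p(T)\le(T/n)^np(T)\le(S/n)^np(S).$$

So $y\,p(T)\le(S/n)\,p(S)$, and again it does not gain.

**Uniqueness.** Equilibrium utilities are nonnegative, since an agent can send nothing. Suppose two equilibria have loads $S\ne T$, both necessarily at least $C$, and let $M=(S+T)/2$. By strict concavity,

$$2R(M)>R(S)+R(T)\ge0, \tag{6}$$

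so $p(M)>0$. In the equilibrium $x$ with load $S$, agent $i$ does not gain by moving the load to $M$:

$$x_i\,p(S)\ge(x_i+M-S)\,p(M).$$

If the rate $x_i+M-S$ is negative, this move is unavailable, but the inequality still holds because its right side is negative. Sum over $i$, and do the same for the other equilibrium:

$$R(S)\ge\bigl(S+n(M-S)\bigr)p(M),\qquad R(T)\ge\bigl(T+n(M-T)\bigr)p(M).$$

Adding gives $R(S)+R(T)\ge2M\,p(M)=2R(M)$, contradicting (6). So all equilibria have the same load, and a symmetric equilibrium is determined by its load. □
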